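# Projective Splitting with Deviations for Coercive Convex and Variational Problems without Kuhn–Tucker Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a real Hilbert space. Bello and Yusuf proved that projective splitting with deviations converges weakly when a Kuhn–Tucker point exists. We remove this assumption for operators $T_i=\partial f_i+B_i$, where the $f_i$ are proper lower semicontinuous convex functions with a common point of finiteness and the $B_i$ are cocoercive. The algorithm and its safeguard are unchanged.

Under a coercivity condition, the primal iterates are bounded, the residuals tend to zero, and every weak cluster point of the primal iterates solves the associated variational inequality. The primal sequence therefore converges weakly if the solution is unique, even when the multipliers diverge. In finite dimensions the condition holds whenever the solution set is nonempty and bounded. We also prove that no deterministic resolvent method can guarantee convergence of the whole sequence without uniqueness, or approach to the solution set from solvability alone.

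**Keywords:** Projective Splitting; Deviations; Monotone Operators; Constraint Qualifications; Convex Optimization.

**2020 Mathematics Subject Classification:** 47H05; 49M27; 65K10; 90C25.

## 1. Introduction

Let $T_1,\dots,T_n$, $n\ge2$, be maximal monotone operators on a real Hilbert space $\mathcal H$. Projective splitting treats the inclusion

$$0\in\sum_{i=1}^nT_i(z)\tag{1.1}$$

by searching for a point of the Kuhn–Tucker set

$$\mathcal S:=\Big\{(z,w_1,\dots,w_{n-1})\in\mathcal H^n:\ w_i\in T_iz\ (i<n),\ -\sum_{i<n}w_i\in T_nz\Big\}.\tag{1.2}$$

In many applications $T_i=\partial f_i+B_i$, with $f_i$ convex and $B_i$ cocoercive. The actual goal is then to find a point of

$$Z:=\{z:\ 0\in\partial F(z)+Bz\},\qquad F:=\sum_{i=1}^nf_i,\quad B:=\sum_{i=1}^nB_i.\tag{1.3}$$

This is a variational inequality, and for $B=0$ it is the minimization of $F$. Every solution of (1.1) lies in $Z$, but the converse needs a constraint qualification. Without one, $\mathcal S$ can be empty even for a problem in the plane with a unique minimizer, see Example 5.1.

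Projective splitting is due to Eckstein and Svaiter [9, 10]. Later versions allow asynchronous block updates [8], forward steps [11] and inertia [13], or enforce strong convergence [8, 14]. Deviation vectors controlled by a norm safeguard were developed for forward–backward methods in [2, 19]. Bello and Yusuf brought them into projective splitting and proved weak convergence to a point of $\mathcal S$ [4, Theorem 4.6]. With a different step length, Bùi and Combettes [7, Theorem 4.2] admit any deviations that tend to zero. Each of these results on projective splitting needs $\mathcal S\neq\emptyset$, since its proof measures the distance from the iterates to a point of $\mathcal S$.

For other methods, some results without multipliers are available. Assuming strong duality, Ryu, Liu and Yin [18] showed that the Douglas–Rachford objective values reach the optimal value in the Cesàro and lower-limit senses. Malitsky [12] analysed averaged primal–dual iterates for linearly constrained problems. Andrews, Carpentier and Taylor [1] studied the augmented Lagrangian method, which is a proximal point method for the dual function. Projective splitting has no such description in general. We know of no earlier result that locates all cluster points of its primal iterates when $\mathcal S=\emptyset$, even without deviations.

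In this work we obtain such a result for the algorithm of [4], with its varying stepsizes and all of its admissible deviations. Assume that $T_i=\partial f_i+B_i$ as above and that $F$ is proper. Assume also that either the coercivity condition (C) of Section 2 holds or one sequence of resolvent outputs is bounded. Theorem 4.8 then gives the following conclusions.

- The primal iterates are bounded, and all their weak cluster points lie in $Z$. No averaging is involved.
- They converge weakly if $Z$ is a singleton, and strongly if some $f_i$ is strongly convex.
- The residual tends to zero, and the best of the first $k$ residuals is $O(k^{-1/2})$.
- For minimization problems, a computable estimate converges to the optimal value.

In finite dimensions it suffices that $Z$ be nonempty and bounded. Theorem 5.2 shows that the roles of uniqueness and boundedness here cannot be removed by any deterministic resolvent method. For maximal monotone operators outside the stated class we claim nothing beyond [4].

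The proof compares the iterates with exact proximal orbits of the Kuhn–Tucker operator, which take the place of the missing point of $\mathcal S$. The main new estimate, Lemma 4.5, bounds the squared residuals along such an orbit by using the fact that its primal part is much smaller than its dual part is allowed to be.

Section 2 fixes the assumptions and collects basic facts. Section 3 treats an abstract framework, and Section 4 proves the main theorem. Section 5 gives an example and the impossibility results. Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $Gr(T)$ for the graph of $T$, and $J^T_\rho=(I+\rho T)^{-1}$. The space $\mathcal H^n$ carries the product inner product. For $q\in\mathcal H^n$ we write $q=(q',q'')$ with $q'\in\mathcal H$ and $q''\in\mathcal H^{n-1}$. The letter $C$ denotes constants that do not depend on iteration indices.

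We use two assumptions.

**(A)** For each $i$, $T_i=\partial f_i+B_i$, where $f_i$ is proper, lower semicontinuous and convex, and $B_i:\mathcal H\to\mathcal H$ satisfies $\langle B_ix-B_iy,x-y\rangle\ge\gamma\|B_ix-B_iy\|^2$ for some $\gamma>0$ and all $x,y$. Moreover, $\operatorname{dom}F\ne\emptyset$.

**(C)** $0\in\operatorname{int}D$, where $D:=\sum_{i=1}^n\big(\operatorname{dom}f_i^*+\operatorname{conv}\operatorname{ran}B_i\big)$.

Condition (C) concerns growth at infinity. It does not restrict the way in which the domains of the $f_i$ meet.

**Lemma 2.1.** [3] *Let $T$ be maximal monotone. Its resolvents are single-valued and everywhere defined, and $Gr(T)$ is sequentially closed in the weak × strong topology. The sum of $T$ and a continuous, everywhere defined monotone operator is maximal monotone. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant.*

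The Kuhn–Tucker operator on $\mathcal H^n$ is

$$M(z,w_1,\dots,w_{n-1}):=\Big(T_nz+\sum_{i<n}w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-z\big).$$

It is the sum of a maximal monotone product operator and a bounded skew linear map, so it is maximal monotone. Its set of zeros is $\mathcal S$. To any tuple $(x_i,y_i)_{i\le n}$ in $\mathcal H^2$ we associate

$$q=(x_n,y_1,\dots,y_{n-1}),\qquad h=\Big(\sum_{i=1}^ny_i,\ x_1-x_n,\dots,x_{n-1}-x_n\Big).\tag{2.1}$$

This is a linear bijection, and $(q,h)\in Gr(M)$ exactly when $y_i\in T_ix_i$ for all $i$. If $(\tilde q,\tilde h)$ corresponds to a second tuple, then writing $\tilde x_i=\tilde x_n+(\tilde x_i-\tilde x_n)$ gives

$$\sum_{i=1}^n\langle y_i,\tilde x_i\rangle=\langle h',\tilde q'\rangle+\langle q'',\tilde h''\rangle.\tag{2.2}$$

Under (A), for $x\in\operatorname{dom}F$ and $(q,h)\in Gr(M)$, put

$$P_x(q,h):=\langle q-(x,0),h\rangle=\sum_{i=1}^n\langle y_i,x_i-x\rangle,$$

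$$\Psi_x(q,h):=\sum_{i=1}^n\big(f_i(x_i)-f_i(x)+\langle B_ix,x_i-x\rangle\big).$$

Since $y_i-B_ix_i\in\partial f_i(x_i)$ and $B_i$ is monotone,

$$\Psi_x(q,h)\le P_x(q,h).\tag{2.3}$$

**Lemma 2.2.** *For $a_0,\dots,a_{N-1},b_0,\dots,b_N\in\mathcal H$,*

$$\Big|\sum_{m=0}^{N-1}\langle a_m,b_{m+1}-b_m\rangle\Big|\le\max_m\|b_m\|\Big(2\max_m\|a_m\|+\sqrt N\Big(\sum_{m=1}^{N-1}\|a_m-a_{m-1}\|^2\Big)^{1/2}\Big).$$

*Proof.* Sum by parts and apply the Cauchy–Schwarz inequality. □

**Lemma 2.3.** *Under (A), each of the following implies (C).*

*(a) Some $f_i$ has bounded domain or is strongly convex, or some $B_i$ is strongly monotone.*

*(b) $\mathcal H$ is finite-dimensional and $Z$ is nonempty and bounded.*

*Proof.* (a) Either $\operatorname{dom}f_i^*=\mathcal H$ or $\operatorname{ran}B_i=\mathcal H$. All summands of $D$ are nonempty, so $D=\mathcal H$.

(b) The function $F^*$ is the closure of the infimal convolution of the $f_i^*$ [17, Theorem 16.4]. Hence $\operatorname{ran}(\partial F+B)\subset\overline D$. Suppose that (C) fails. Since $D$ is convex, there is $d\ne0$ with $\langle e,d\rangle\le0$ for all $e\in\overline D$. For $z^*\in Z$ and $t\ge0$ we then have

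$$\langle e,x-z^*-td\rangle\ge0\quad\text{for all }(x,e)\in Gr(\partial F+B).$$

By maximality, $z^*+td\in Z$ for all $t\ge0$, a contradiction. □

## 3. An Abstract Framework with Deviations and Its Proximal Orbits

This section uses only the maximal monotonicity of $M$, and $\mathcal S$ may be empty. The separators come from points of $Gr(M)$, as in [7, 20]. The update and the safeguard are those of [4].

**Algorithm 1: Abstract Projective Splitting with Deviations**

**Step 0:** Take $p^1,v^1\in\mathcal H^n$, $\epsilon,\sigma\in(0,1)$, $\xi_k\in[0,1-\epsilon]$ and $\beta_k\in[\epsilon,2-\epsilon/2]$. Set $k=1$.

**Step 1:** Put $\hat p^k=p^k+v^k$.

**Step 2:** Find $(u^k,g^k)\in Gr(M)$ with

$$\langle\hat p^k-u^k,g^k\rangle\ge\sigma\max\{\|\hat p^k-u^k\|^2,\|g^k\|^2\}.\tag{3.1}$$

If $g^k=0$, stop; in this case $u^k\in\mathcal S$.

**Step 3:** Put

$$\theta_k=\frac{\langle\hat p^k-u^k,g^k\rangle}{\|g^k\|^2},\qquad\lambda_k=\beta_k\theta_k,\qquad p^{k+1}=p^k-\lambda_kg^k.$$

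**Step 4:** Select any $v^{k+1}$ with

$$\frac{\beta_{k+1}}{2-\beta_{k+1}}\|v^{k+1}\|^2\le\xi_kl_k^2,\qquad l_k^2:=\frac{\beta_k}{2-\beta_k}\big\|v^k-(2-\beta_k)\theta_kg^k\big\|^2.\tag{3.2}$$

Increase $k$ by one and return to Step 1.

Substituting $\tilde p^{k+1}=\hat p^k-\theta_kg^k$ shows that (3.2) is the safeguard (4.9)–(4.10) of [4]. From now on we consider runs that do not stop, and we set

$$c_k:=\frac{\beta_k}{2-\beta_k}\|v^k\|^2,\qquad s_k:=(c_k+l_k^2)^{1/2}.$$

Part (b) of the next lemma is the computation behind [4, Lemma 3.2] and [19, Lemma 2], written for an arbitrary reference point.

**Lemma 3.1.** *The following hold for Algorithm 1.*

*(a) $\epsilon\sigma\le\lambda_k\le2/\sigma$, and $\|v^k\|+\|g^k\|+\|p^k-u^k\|\le Cs_k$.*

*(b) For every $q\in\mathcal H^n$,*

$$\|p^{k+1}-q\|^2+l_k^2-c_k=\|p^k-q\|^2-2\lambda_k\langle u^k-q,g^k\rangle.$$

*(c) For $j\le k$, $\ \sum_{m=j}^k(l_m^2-c_m)\ge\frac\epsilon2\sum_{m=j}^ks_m^2-2c_j$.*

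*Proof.* (a) By (3.1), $\|\hat p^k-u^k\|\le\|g^k\|/\sigma$ and $\sigma\le\theta_k\le1/\sigma$. Since $\beta_k/(2-\beta_k)\ge\epsilon/2$, both $v^k$ and $v^k-(2-\beta_k)\theta_kg^k$ have norm at most $\sqrt{2/\epsilon}\,s_k$. As $(2-\beta_k)\theta_k\ge\epsilon\sigma/2$, the assertions follow.

(b) Write $p^k-q=(\hat p^k-u^k)-v^k+(u^k-q)$. Then

$$\|p^{k+1}-q\|^2-\|p^k-q\|^2=-\beta_k(2-\beta_k)\theta_k^2\|g^k\|^2+2\lambda_k\langle v^k,g^k\rangle-2\lambda_k\langle u^k-q,g^k\rangle.$$

Expanding $l_k^2$ shows that the first two terms on the right add up to $c_k-l_k^2$.

(c) Let $\Lambda=\sum_{m=j}^kl_m^2$. By (3.2), $\sum_{m=j}^kc_m\le c_j+(1-\epsilon)\Lambda$. So the left side is at least $\epsilon\Lambda-c_j$, while $\sum_{m=j}^ks_m^2\le2\Lambda+c_j$. □

**Remark 3.2.** If $q\in\mathcal S$, then $\langle u^k-q,g^k\rangle\ge0$. Lemma 3.1 then gives $\sum_k s_k^2<\infty$ and the convergence of $\|p^k-q\|$. By Lemma 2.1 and Opial's lemma, $p^k$ converges weakly to a point of $\mathcal S$. This is the result of [4].

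Given an index $j$ and $(q^j,h^j)\in Gr(M)$, define the *proximal orbit*

$$q^{m+1}=J^M_{\lambda_m}(q^m),\qquad h^{m+1}=\frac{q^m-q^{m+1}}{\lambda_m}\in Mq^{m+1},\qquad m\ge j.\tag{3.3}$$

These orbits serve only in the analysis. Comparison with restarted exact trajectories is a classical device [15], recently used for last-iterate bounds in [21]. Part (a) below is the standard residual estimate, see [6].

**Lemma 3.3.** *There is $C$, depending only on $\epsilon$ and $\sigma$, such that every proximal orbit has the following properties.*

*(a) The numbers $\delta_m:=\langle q^{m+1}-q^m,h^{m+1}-h^m\rangle$ are nonnegative, and*

$$\|h^m\|^2-\|h^{m+1}\|^2=\|h^{m+1}-h^m\|^2+2\delta_m/\lambda_m.$$

*(b) For $k\ge j$,*

$$\|p^{k+1}-q^{k+1}\|^2+\sum_{m=j}^ks_m^2\le C\Big(\|p^j-q^j\|^2+c_j+\sum_{m=j}^k\|h^{m+1}\|^2\Big).$$

*(c) If $(q^j,h^j)=(u^j,g^j)$, then for $k\ge j$,*

$$\|h^k\|\le Cs_j,\qquad\|p^k-q^k\|^2+s_k^2\le C(k-j+1)s_j^2.$$

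*Proof.* (a) Monotonicity gives $\delta_m\ge0$. The identity follows from $\delta_m=\lambda_m\langle h^{m+1},h^m-h^{m+1}\rangle$.

(b) Monotonicity and (3.3) give, respectively,

$$\langle u^m-q^{m+1},g^m\rangle\ge\langle u^m-q^{m+1},h^{m+1}\rangle,$$

$$\|p^m-q^{m+1}\|^2\le\|p^m-q^m\|^2+2\lambda_m\langle p^m-q^{m+1},h^{m+1}\rangle.$$

Inserting both in Lemma 3.1(b) with $q=q^{m+1}$, we obtain

$$\|p^{m+1}-q^{m+1}\|^2+l_m^2-c_m\le\|p^m-q^m\|^2+2\lambda_m\langle p^m-u^m,h^{m+1}\rangle.$$

By Lemma 3.1(a) and Young's inequality, the last term is at most $\frac\epsilon4s_m^2+C\|h^{m+1}\|^2$. Sum over $m$ and use Lemma 3.1(c).

(c) By (a), $\|h^k\|\le\|g^j\|\le Cs_j$. Also $\|p^j-u^j\|^2+c_j\le Cs_j^2$. Now apply (b) with upper index $k$ and, if $k>j$, with upper index $k-1$. □

## 4. Projective Splitting with Deviations without Kuhn–Tucker Points

The following method is Algorithm 2 of [4].

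**Algorithm 2: Projective Splitting with Deviations**

**Step 0:** Take $p^1=(z^1,w_1^1,\dots,w_{n-1}^1)$, $v^1$, $\epsilon$, $\xi_k$ and $\beta_k$ as in Algorithm 1, and $0<\underline\rho\le\overline\rho<\infty$. Set $k=1$.

**Step 1:** Put $\hat p^k=(\hat z^k,\hat w_1^k,\dots,\hat w_{n-1}^k)=p^k+v^k$ and $\hat w_n^k=-\sum_{i<n}\hat w_i^k$.

**Step 2:** For $i=1,\dots,n$, pick $\rho_i^k\in[\underline\rho,\overline\rho]$ and solve

$$x_i^k+\rho_i^ky_i^k=\hat z^k+\rho_i^k\hat w_i^k,\qquad y_i^k\in T_ix_i^k.\tag{4.1}$$

**Step 3:** Let $(u^k,g^k)$ correspond to $(x_i^k,y_i^k)_{i\le n}$ under (2.1). If $g^k=0$, stop. Otherwise put

$$\theta_k=\|g^k\|^{-2}\sum_{i=1}^n\langle\hat z^k-x_i^k,y_i^k-\hat w_i^k\rangle.$$

**Step 4:** Put $p^{k+1}=(z^{k+1},w_1^{k+1},\dots,w_{n-1}^{k+1})=p^k-\beta_k\theta_kg^k$.

**Step 5:** Select any $v^{k+1}$ satisfying (3.2), increase $k$ by one and return to Step 1.

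We call $g^k$ the residual. The first lemma is essentially [4, Lemmas 4.2 and 4.3].

**Lemma 4.1.** *Algorithm 2 is an instance of Algorithm 1 with $\sigma=\min\{\underline\rho,\overline\rho^{-1}\}/(4n)$.*

*Proof.* Under (2.1), the tuple $(x_i^k-\hat z^k,y_i^k-\hat w_i^k)_{i\le n}$ corresponds to $(u^k-\hat p^k,g^k)$. Let

$$Q=\sum_{i=1}^n\big(\|x_i^k-\hat z^k\|^2+\|y_i^k-\hat w_i^k\|^2\big).$$

Then $\|\hat p^k-u^k\|^2\le Q$ and $\|g^k\|^2\le2nQ$. By (2.2) and (4.1),

$$\begin{aligned}\langle\hat p^k-u^k,g^k\rangle&=\sum_{i=1}^n\langle\hat z^k-x_i^k,y_i^k-\hat w_i^k\rangle\\&=\frac12\sum_{i=1}^n\Big(\frac{\|x_i^k-\hat z^k\|^2}{\rho_i^k}+\rho_i^k\|y_i^k-\hat w_i^k\|^2\Big)\ge2n\sigma Q.\end{aligned}$$

This gives (3.1) and shows that the two formulas for $\theta_k$ agree. □

The next two lemmas concern the graph of $M$ alone.

**Lemma 4.2.** *Assume (A). Let $(q^m,h^m)\in Gr(M)$, with $h^m\to0$ and $\{(q^m)'\}$ bounded.*

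*(a) $\liminf_m\Psi_{z^*}(q^m,h^m)\ge0$ for every $z^*\in Z$.*

*(b) If $\limsup_m\langle q^m,h^m\rangle\le0$, then every weak cluster point of $\{(q^m)'\}$ lies in $Z$.*

*Proof.* Consider a subsequence with $(q^m)'\rightharpoonup\bar z$. Since $h^m\to0$, all $n$ points $x_i$ of the corresponding tuples converge weakly to $\bar z$. By weak lower semicontinuity, along this subsequence,

$$\liminf\Psi_x(q^m,h^m)\ge F(\bar z)-F(x)+\langle Bx,\bar z-x\rangle\quad\text{for all }x\in\operatorname{dom}F.\tag{4.2}$$

(a) For $x=z^*$ the right side is nonnegative, because $-Bz^*\in\partial F(z^*)$. Every subsequence has a further subsequence of the kind considered, so (a) follows.

(b) Here $\limsup P_x(q^m,h^m)\le0$. By (2.3), the right side of (4.2) is at most $0$ for every $x\in\operatorname{dom}F$. In particular $\bar z\in\operatorname{dom}F$. Replace $x$ by $\bar z+t(x-\bar z)$, use convexity, divide by $t$ and let $t\downarrow0$. This yields $F(x)\ge F(\bar z)-\langle B\bar z,x-\bar z\rangle$, so $\bar z\in Z$. □

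The uniform boundedness argument in part (a) below follows Brezis and Haraux [5].

**Lemma 4.3.** *Assume (A) and (C).*

*(a) For each $x\in\operatorname{dom}F$ there is $C$ such that, for all $(q,h)\in Gr(M)$,*

$$P_x(q,h)\ge-C(1+\|h\|),\qquad\|q'\|\le C\big(1+\|h\|+\max\{P_x(q,h),0\}\big).$$

*(b) $Z\ne\emptyset$ and $0\in\overline{\operatorname{ran}M}$.*

*(c) For $z^*\in Z$ and $\eta>0$ there is $C_\eta$ such that $P_{z^*}(q,h)\ge-\eta-C_\eta\|h\|$ on $Gr(M)$.*

*Proof.* (a) Let $y_i\in T_ix_i$. For $a\in\operatorname{dom}f_i^*$,

$$\langle y_i-B_ix_i,x_i-x\rangle\ge f_i(x_i)-f_i(x)\ge\langle a,x_i\rangle-f_i^*(a)-f_i(x).$$

For $t\in\mathcal H$, cocoercivity gives

$$\langle B_ix_i-B_it,x_i-x\rangle\ge\gamma\|B_ix_i-B_it\|^2+\langle B_ix_i-B_it,t-x\rangle\ge-\frac{\|t-x\|^2}{4\gamma}.$$

Take convex combinations of the second inequality and add the first. For each $e_i\in\operatorname{dom}f_i^*+\operatorname{conv}\operatorname{ran}B_i$, the quantity $\langle y_i,x_i-x\rangle-\langle e_i,x_i\rangle$ is then bounded below on $Gr(T_i)$. Summing over $i$ and using $\|x_i-q'\|\le\|h\|$, we find for each $e\in D$ a constant $C_e$ with

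$$P_x(q,h)\ge\langle e,q'\rangle-C_e(1+\|h\|)\quad\text{on }Gr(M).$$

The choice $e=0$ gives the first assertion. For the second, consider the vectors

$$\frac{q'}{1+\|h\|+\max\{P_x(q,h),0\}},\qquad(q,h)\in Gr(M).$$

By (C), their inner products with each $e$ in a ball about $0$ are bounded above. The uniform boundedness principle shows that they form a bounded set.

(b) Fix $x\in\operatorname{dom}F$. Put $q^m=J^M_m((x,0))$ and $h^m=((x,0)-q^m)/m\in Mq^m$. Then $P_x(q^m,h^m)=-m\|h^m\|^2$. By (a), $h^m\to0$ and $\{(q^m)'\}$ is bounded. Moreover $\limsup\langle q^m,h^m\rangle\le0$, so Lemma 4.2(b) provides a point of $Z$.

(c) Otherwise there are $(q^m,h^m)\in Gr(M)$ with $P_{z^*}(q^m,h^m)<-\eta-m\|h^m\|$. By (a), $h^m\to0$ and $\{(q^m)'\}$ is bounded. This contradicts (2.3) and Lemma 4.2(a). □

We now bound the growth of the iterates.

**Lemma 4.4.** *Assume (A) and (C). Then $\sum_{m=1}^ks_m^2=o(k)$ and $\|p^k\|=o(\sqrt k)$.*

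*Proof.* Let $\eta>0$. By Lemma 4.3(b), we can start a proximal orbit at $j=1$ with $\|h^1\|\le\eta$. Lemma 3.3(a) and (b) give $\limsup_k k^{-1}\sum_{m\le k}s_m^2\le C\eta^2$, with $C$ independent of $\eta$. This proves the first assertion. By Cauchy–Schwarz, $\sum_{m\le k}\|g^m\|=o(k)$.

Now take $z^*\in Z$ and sum Lemma 3.1(b) with $q=(z^*,0)$. Lemmas 3.1(c) and 4.3(c) yield

$$\|p^{k+1}-q\|^2\le\|p^1-q\|^2+2c_1+\frac4\sigma\Big(\eta k+C_\eta\sum_{m\le k}\|g^m\|\Big).$$

Hence $\limsup_k\|p^k\|^2/k\le4\eta/\sigma$ for every $\eta>0$. □

For a proximal orbit with $N$ steps and initial residual norm $r$, monotonicity bounds the sum of the squared residuals by $Nr^2$. The next lemma improves this bound when $Nr^2$ is large and the orbit stays in a ball of radius much smaller than $\sqrt N$.

**Lemma 4.5.** *Assume (A) and (C). There is $C$ with the following property. Let $(q^m,h^m)$, $j\le m\le j+N$, be any proximal orbit with $r:=\|h^j\|\le1$, and let $R:=\max_m\|q^m\|$. Then*

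$$\sum_{m=j}^{j+N-1}\|h^{m+1}\|^2\le C(1+Rr)\big(1+Rr+\sqrt N\,r\big).$$

*Proof.* Let $(\bar x_i^m,\bar y_i^m)_{i\le n}$ be the tuple of $(q^m,h^m)$. Put

$$Y=1+Rr,\qquad\Phi_m=\sum_{i=1}^nf_i(\bar x_i^m),\qquad L_m=\Phi_m-\langle(q^m)'',(h^m)''\rangle,$$

and let $\Delta$ denote the forward difference in $m$.

*Size estimates.* Fix $x\in\operatorname{dom}F$, independently of the orbit. Since $\|h^m\|\le r\le1$, we have $|P_x(q^m,h^m)|\le CY$. Lemma 4.3(a) and the Lipschitz continuity of $B_i$ give

$$\|\bar x_i^m\|+\|B_i\bar x_i^m\|\le CY.\tag{4.3}$$

Then (2.3) gives $\Phi_m\le CY$, and affine minorants of the $f_i$ give $\Phi_m\ge-CY$. Hence $|L_m|\le CY$.

*Variation estimates.* By (2.2), the monotonicity of $\partial f_i$ and cocoercivity,

$$\delta_m=\sum_{i=1}^n\langle\Delta\bar y_i^m,\Delta\bar x_i^m\rangle\ge\gamma\sum_{i=1}^n\|\Delta(B_i\bar x_i^m)\|^2.$$

Summing Lemma 3.3(a), we obtain

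$$\sum_m\|\Delta h^m\|^2\le r^2,\qquad\sum_m\sum_{i=1}^n\|\Delta(B_i\bar x_i^m)\|^2\le\frac{r^2}{\gamma\sigma}.\tag{4.4}$$

*One step of the orbit.* The subgradient inequalities at the points $\bar x_i^m$, together with (2.2), give

$$\Delta\Phi_m\ge\langle(h^m)',\Delta\bar x_n^m\rangle+\langle(q^m)'',\Delta(h^m)''\rangle-\sum_{i=1}^n\langle B_i\bar x_i^m,\Delta\bar x_i^m\rangle.$$

From $q^m=q^{m+1}+\lambda_mh^{m+1}$ we have

$$\langle(q^m)'',\Delta(h^m)''\rangle=\Delta\langle(q^m)'',(h^m)''\rangle+\lambda_m\|(h^{m+1})''\|^2,$$

$$\lambda_m\|(h^{m+1})'\|^2=-\langle(h^{m+1})',\Delta\bar x_n^m\rangle.$$

Combining the last three relations yields

$$\lambda_m\|h^{m+1}\|^2\le\Delta L_m-\langle(h^m+h^{m+1})',\Delta\bar x_n^m\rangle+\sum_{i=1}^n\langle B_i\bar x_i^m,\Delta\bar x_i^m\rangle.\tag{4.5}$$

Sum (4.5) over $j\le m<j+N$. The first term telescopes to at most $CY$. By Lemma 2.2, (4.3) and (4.4), the second contributes at most $CY(r+\sqrt Nr)$ and the third at most $CY(Y+\sqrt Nr)$. Since $\lambda_m\ge\epsilon\sigma$, the lemma follows. □

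**Lemma 4.6.** *Assume (A) and (C). Then $A:=\sup_k\sum_{k/2\le m\le k}s_m^2$ is finite.*

*Proof.* It suffices to bound $A_\nu:=\sum_{2^\nu\le m<2^{\nu+1}}s_m^2$. Write $k=2^\nu$. By Lemma 4.4, $A_\nu=o(k)$.

Choose $j\in[k,2k)$ with $s_j^2\le A_\nu/k$. Consider the proximal orbit from $(u^j,g^j)$ up to the index $4k$. It has $N\le3k$ steps, and $r\le C\sqrt{A_\nu/k}\to0$. By Lemma 3.3(c),

$$\|p^m-q^m\|^2\le CA_\nu=o(k)\qquad(j\le m\le4k).$$

Together with Lemma 4.4, this gives $R=o(\sqrt k)$. Thus there are numbers $\eta_\nu\to0$ such that

$$Rr\le\eta_\nu\sqrt{A_\nu},\qquad\sqrt Nr\le C\sqrt{A_\nu}.$$

For large $\nu$, Lemma 3.3(b), Lemma 4.5 and Young's inequality now yield

$$\begin{aligned}A_{\nu+1}&\le C\Big(s_j^2+\sum_{m=j}^{4k-1}\|h^{m+1}\|^2\Big)\\&\le C\big(1+\eta_\nu\sqrt{A_\nu}\big)\big(1+\sqrt{A_\nu}\big)\le\tfrac12A_\nu+C.\end{aligned}$$

Hence $\{A_\nu\}$ is bounded. □

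By Lemmas 4.4 and 4.6, the product $\|u^k\|\,\|g^k\|$ is small at most indices. To treat every index, we pass to nearby points of the graph.

**Lemma 4.7.** *Assume (A) and (C). Then $s_k\to0$, and there are $(\bar q^k,\bar h^k)\in Gr(M)$ with*

$$p^k-\bar q^k\to0,\qquad\bar h^k\to0,\qquad\|\bar q^k\|\,\|\bar h^k\|\to0.$$

*Proof.* Define

$$d_k:=\inf\big\{\|p^k-q\|+\|h\|+\|q\|\,\|h\|:\ (q,h)\in Gr(M)\big\}.$$

Fix $\eta\in(0,1/2)$, and let $I_k$ be the set of integers $j$ with $\eta k\le k-j\le k/2$. Then

$$\sum_{j\in I_k}s_j^2\le A,\qquad\sum_{j\in I_k}\frac1{k-j}\to\log\frac1{2\eta}.$$

So for every large $k$ there is $j\in I_k$ with

$$(k-j)s_j^2\le\kappa_\eta:=\frac{2A}{\log(1/(2\eta))}.$$

Let $(q,h)$ be the point with index $k$ of the proximal orbit from $(u^j,g^j)$. Lemma 3.3(c) gives

$$\|p^k-q\|^2+s_k^2\le C\kappa_\eta,\qquad\|h\|^2\le\frac{C\kappa_\eta}{\eta k},$$

with $C$ independent of $\eta$. For fixed $\eta$, Lemma 4.4 gives $\|q\|=o(\sqrt k)$, so $\|q\|\,\|h\|\to0$ as $k\to\infty$. Therefore

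$$\limsup_k\,(d_k+s_k)\le C\sqrt{\kappa_\eta}.$$

Letting $\eta\downarrow0$ shows that $d_k+s_k\to0$. □

**Theorem 4.8.** *Assume (A), and let $p^k=(z^k,\mathbf w^k)$ be generated by Algorithm 2 with any admissible stepsizes, relaxation parameters and deviations. If the algorithm stops at iteration $k$, then $x_n^k\in Z$. Suppose that it does not stop, and that either (C) holds or $\{x_i^k\}_k$ is bounded for some $i$. Then $Z\neq\emptyset$, and the following hold whether or not $\mathcal S$ is empty.*

*(a) The sequence $\{z^k\}$ is bounded, $v^k\to0$, $g^k\to0$, and $x_i^k-z^k\to0$ for every $i$. Moreover,*

$$\sup_k\sum_{m=k}^{2k}\|g^m\|^2<\infty,\qquad\text{and hence}\qquad\min_{m\le k}\|g^m\|=O(k^{-1/2}).$$

*(b) Every weak cluster point of $\{z^k\}$ belongs to $Z$. If $Z=\{z^*\}$, then $z^k\rightharpoonup z^*$ and $x_i^k\rightharpoonup z^*$ for every $i$.*

*(c) If some $f_i$ is strongly convex or some $B_i$ is strongly monotone, then $z^k$ converges strongly to the unique point of $Z$.*

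*(d) If all $B_i$ vanish, then*

$$\sum_{i=1}^n\big(f_i(x_i^k)+\langle y_i^k,z^k-x_i^k\rangle\big)\to\min F.$$

*(e) If $\mathcal S\ne\emptyset$, then $p^k$ converges weakly to a point of $\mathcal S$, as in [4]. If $\mathcal S=\emptyset$, then $\|\mathbf w^k\|\to\infty$ and $\|\mathbf w^k\|=o(\sqrt k)$.*

*Proof.* At termination $u^k\in\mathcal S$, so $x_n^k$ solves (1.1) and lies in $Z$. For an infinite run, assume first that (C) holds. Then $Z\neq\emptyset$ by Lemma 4.3(b).

Take $(\bar q^k,\bar h^k)$ from Lemma 4.7, with tuples $(\bar x_i^k,\bar y_i^k)_{i\le n}$, and fix $z^*\in Z$. We have $P_{z^*}(\bar q^k,\bar h^k)\to0$, so $\{\bar x_n^k\}$ is bounded by Lemma 4.3(a). Also $\bar x_i^k-z^k\to0$ for every $i$.

(a) It follows that $\{z^k\}$ is bounded. Since $s_k\to0$, Lemma 3.1(a) gives $v^k\to0$, $g^k\to0$ and $p^k-u^k\to0$. Hence $x_i^k-z^k\to0$. The bound on the sums follows from Lemma 4.6.

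(b) Apply Lemma 4.2(b) to $(\bar q^k,\bar h^k)$. A bounded sequence with only one weak cluster point converges weakly.

(c) For the index $i$ in question, (2.3) improves to

$$\Psi_{z^*}(\bar q^k,\bar h^k)+\mu\|\bar x_i^k-z^*\|^2\le P_{z^*}(\bar q^k,\bar h^k)$$

with some $\mu>0$. Lemma 4.2(a) then gives $\bar x_i^k\to z^*$, so $z^k\to z^*$. As $z^*\in Z$ was arbitrary, $Z$ is a singleton.

(d) Denote the sum by $V_k$. The subgradient inequalities at the points $x_i^k$ give

$$V_k\le F(z^*)+\Big\langle\sum_iy_i^k,\ z^k-z^*\Big\rangle=\min F+o(1).$$

The subgradient inequalities at the points $\bar x_i^k$, together with (2.2), give

$$V_k\ge\sum_if_i(\bar x_i^k)-\langle\bar q^k-(z^k,0),\bar h^k\rangle+\sum_i\langle y_i^k-\bar y_i^k,z^k-x_i^k\rangle.$$

The lower limit of the first term is at least $\min F$, by Lemma 4.2(a). The second term tends to zero by Lemma 4.7. The third tends to zero because $(u^k,g^k)-(\bar q^k,\bar h^k)\to0$, which implies $y_i^k-\bar y_i^k\to0$.

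(e) The first statement is Remark 3.2, and the growth bound is Lemma 4.4. If $\{\mathbf w^k\}$ has a bounded subsequence, then so does $\{u^k\}$. Since $g^k\to0$, Lemma 2.1 then produces a zero of $M$, so $\mathcal S\ne\emptyset$.

Now drop (C), and suppose that $\|x_i^k\|\le R_0$ for one $i$ and all $k$. Choose a closed ball $U$ about $0$, of radius larger than $R_0$, that meets $\operatorname{dom}F$. Replace $f_i$ by $f_i+\iota_U$, where $\iota_U$ is the indicator function of $U$. Since $\partial f_i(x)\subset\partial(f_i+\iota_U)(x)$ for $x\in U$, the same sequences form a run of Algorithm 2 for the modified problem. That problem satisfies (A), and it satisfies (C) by Lemma 2.3(a). This gives (a) and the growth bound.

Every weak cluster point $\bar z$ of $\{z^k\}$ minimizes $F+\langle B\bar z,\cdot\rangle$ over $U$ and lies in the interior of $U$. By convexity it is a global minimizer, so $\bar z\in Z$. This proves that $Z\neq\emptyset$, and it proves (b). If all $B_i$ vanish, it also gives $\min_UF=\min F$, and (d) follows. The proof of (e) is unchanged. In case (c), condition (C) holds from the outset by Lemma 2.3(a). □

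Combining the theorem with Lemma 2.3(b), we obtain a statement for convex minimization.

**Corollary 4.9.** *Let $f_1,\dots,f_n$ be proper lower semicontinuous convex functions on $\mathbb R^d$. Suppose that $F=\sum_if_i$ is proper and has a nonempty bounded set of minimizers. Then every infinite run of Algorithm 2 with $T_i=\partial f_i$ satisfies*

$$\operatorname{dist}(z^k,\operatorname{argmin}F)\to0.$$

Both results cover the choice $v^k=0$. They also cover the controlled inertial method [4, Algorithm 3], in which $v^k=t_k(p^k-p^{k-1})$ is subject to (3.2).

## 5. An Example and Limits of the Result

**Example 5.1.** In $\mathbb R^2$, let $U_\pm$ be the closed unit discs centred at $(0,\pm1)$. Put $f_1=\iota_{U_+}$ and $f_2(z)=z_1+\iota_{U_-}(z)$. The origin is the only feasible point, and

$$\partial f_1(0)+\partial f_2(0)=\{1\}\times\mathbb R.$$

Thus $\mathcal S=\emptyset$, and [4, Theorem 4.6] does not apply. Theorem 4.8 gives $z^k\to0$ and $\|w_1^k\|\to\infty$ for every admissible choice of deviations.

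Corollary 4.9 assumes a bounded solution set, and it gives convergence of the whole sequence only when that set is a singleton. We show that neither restriction can simply be dropped.

A *deterministic resolvent method* for minimizing $f_1+f_2$ produces each output $z^k$ after finitely many evaluations of resolvents of $\partial f_1$ and $\partial f_2$. The queries, their parameters and the outputs depend only on earlier answers. If the method stops, its last output is repeated. An *instance* is a pair of proper lower semicontinuous convex functions with a proper sum. The proof below uses a resisting oracle in the sense of [16].

**Theorem 5.2.** *Fix any deterministic resolvent method.*

*(a) There is an instance in $\mathbb R^2$ with a nonempty compact set of minimizers on which $z^k$ does not converge to a minimizer. For Algorithm 2 with any deterministic admissible rule, the instance can be chosen so that $\{z^k\}$ has at least two cluster points.*

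*(b) There is an instance in $\mathbb R^3$ with a nonempty set of minimizers on which $\operatorname{dist}(z^k,\operatorname{argmin}F)\not\to0$.*

*Proof.* Let $E\subset\mathbb R^d$ be nonempty, closed and convex. Let $G_1\le G_2\le\cdots$ be continuous convex functions on $E$ with a finite supremum $G_\infty$, each $G_j$ attaining its minimum. For numbers $m_j\ge1$, define

$$\psi_j(t,y)=G_j(t)-m_j\sqrt y\quad\text{on }E\times[0,\infty),\qquad\psi_j=+\infty\quad\text{elsewhere}.$$

For $1\le j\le\infty$, let $\mathcal I_j$ be the instance

$$f_1^{(j)}=\sup\{\psi_l:\ l\in\mathbb N,\ l\le j\},\qquad f_2=\iota_{\{y=0\}}.$$

Its set of minimizers is $Z_j=\operatorname{argmin}_E G_j\times\{0\}$. For finite $j$ we have

$$f_1^{(j)}(t,y)\le f_1^{(j)}(t,0)-\sqrt y\qquad(t\in E,\ y\ge0).$$

So $f_1^{(j)}$ has no subgradient on $\{y=0\}$, and every value of a resolvent of $\partial f_1^{(j)}$ has $y>0$.

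Suppose that the method satisfies $\operatorname{dist}(z^k,Z_j)\to0$ on every instance $\mathcal I_j$ with finite $j$. Starting from $m_1=1$, we choose the $m_j$ inductively. Given $m_1,\dots,m_j$, run the method on $\mathcal I_j$ and pick $k_j>k_{j-1}$, where $k_0=0$, such that

$$\operatorname{dist}(z^{k_j},Z_j)<\tfrac14.\tag{5.1}$$

Let $Q_j$ be the finite set of resolvent values of $\partial f_1^{(j)}$ returned up to that output. Since $y>0$ on $Q_1\cup\dots\cup Q_j$, we can choose $m_{j+1}$ so large that $\psi_{j+1}\le\psi_1$ on this union.

With these choices, $f_1^{(\infty)}\ge f_1^{(j)}$ everywhere, with equality on $Q_j$. Any point of $Q_j$ that solves a proximal subproblem for $f_1^{(j)}$ therefore solves the same subproblem for $f_1^{(\infty)}$. By induction on the queries, the runs on $\mathcal I_j$ and $\mathcal I_\infty$ agree up to the output $z^{k_j}$. Hence the single run on $\mathcal I_\infty$ satisfies (5.1) for every $j$.

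(a) Take $E=[-1,1]$ and $G_j(t)=3^{-j}((-1)^jt-2)$. These functions increase to $G_\infty=0$, and $Z_j=\{((-1)^{j+1},0)\}$. If the method fails on some $\mathcal I_j$ with finite $j$, we are done. Otherwise (5.1) shows that its run on $\mathcal I_\infty$ has two distinct cluster points. For Algorithm 2 the second case occurs, by Corollary 4.9.

(b) Take $E=[0,\infty)\times[0,1]$ and

$$G_j(t)=\max\big\{t_2-t_1/j-3^{1-j},\ -3^{-j}(2+t_2)\big\}.$$

These functions increase to $G_\infty(t)=t_2$. We have $\operatorname{argmin}_EG_j=[j,\infty)\times\{1\}$ and $\operatorname{argmin}_EG_\infty=[0,\infty)\times\{0\}$. Either the method fails on some $\mathcal I_j$ with finite $j$, or (5.1) gives $\operatorname{dist}(z^{k_j},Z_\infty)>3/4$ for all $j$ on $\mathcal I_\infty$. □

## 6. Conclusion and Further Research

Under (A) and (C), projective splitting with deviations does not need a Kuhn–Tucker point. Its primal iterates remain bounded, all their weak cluster points solve the variational inequality, and they converge weakly when the solution is unique. For convex minimization in finite dimensions, a nonempty bounded set of minimizers is enough for the iterates to approach that set. No deterministic resolvent method guarantees convergence to a single minimizer on this whole class.

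We do not know whether the conclusions persist when the $B_i$ are only monotone and Lipschitz continuous, since the variation estimate (4.4) depends on cocoercivity. We have also not treated asynchronous and block-iterative variants.
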